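# Linear Baseline Models Are Minimax Optimal Among Nonlinear Encoder-Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Scientific machine learning often passes data through a low-dimensional bottleneck. DeLise et al. gave closed forms for the best *linear* encoder-decoders of bottleneck width $r$ in forward and inverse problems. These maps depend on the data only through second moments. We prove that they minimize the worst-case Bayes risk, over distributions with those moments, among *all* architectures with a continuous encoder into $\mathbb R^r$ and an arbitrary measurable decoder. They are the only minimizers on the span of the data. A network whose worst-case risk is close to the baseline is close to a linear map, and whatever it gains on one distribution it loses, up to an absolute constant, on another. No spectral gap or full-rank assumption is needed. When the noise in an inverse problem is known to be independent of the signal, and not merely uncorrelated with it, we prove exact optimality for several standard models and optimality within a factor of two in general. A counterexample shows that exact optimality can fail in that setting.

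## 1 Introduction

Forward modeling, inverse recovery, and compression all ask for a map between high-dimensional signals. Encoder-decoder networks build this map by forcing the input through a few latent variables. Their linear versions can be solved in closed form, which makes them natural baselines.

DeLise, Loh, Patel, Teague, Arnold, and Chung [1] develop such baselines for the model $Y=FX+\mathcal E$. With second moments $\Gamma_X=L_XL_X^\top$ and $\Gamma_Y=L_YL_Y^\top$, their main results [1, Theorems 2 and 4] show that

$$
\widehat A=(FL_X)_r\,L_X^\dagger\qquad\text{and}\qquad \widehat A=\big(\Gamma_XF^\top L_Y^{\dagger\top}\big)_r\,L_Y^\dagger \tag{1}
$$

minimize the forward and the inverse Bayes risk among matrices of rank at most $r$. They leave nonlinear encoder-decoders to future work.

A nonlinear network can beat (1) on a particular distribution. The maps (1), however, carry a guarantee for every distribution with the given moments. We ask whether a nonlinear network of the same bottleneck width can offer a better guarantee.

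**Contributions.** We enlarge the class of competitors from matrices of rank $r$ to all encoder-decoders with a continuous encoder into $\mathbb R^r$.

- The maps (1) remain exactly optimal in the minimax sense, and every minimizer agrees with one of them on the span of the data (Theorems 2 and 3).
- This optimality is stable, with dimension-free constants. In the forward problem, a network that never loses more than a small $\delta$ to the baseline never gains more than $4\delta/3$. It also lies within mean squared distance $6\delta$ of a linear map.
- For inverse problems with independent noise, we prove a lower bound that is exact in standard models. We also construct a nonlinear denoiser that beats the baseline on every such distribution with certain moments (Theorem 4).
- Affine maps remain optimal when the moments are only known to lie in a convex set (Theorem 5).

Section 2 reviews related work and Section 3 collects the tools. Section 4 contains the results, and Section 5 discusses their limits. The counterexample is built in the Appendix.

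## 2 Background

The linear theory rests on the Eckart–Young theorem [2]. It includes reduced-rank regression [3], the link between linear autoencoders and principal component analysis (PCA) [4], and generalized rank-constrained approximation [5]. Carere and Lie [6] extend the last of these to Hilbert spaces and correct its minimal-norm claim. In all of these results, as in [1], the competitors are linear or affine.

For a fixed distribution, nonlinearity helps. Kvalheim and Sontag [7] show that autoencoders can reach arbitrarily small mean squared error on manifolds despite topological obstructions. Mendes et al. [8] and Lee, Braun, and Imaizumi [9] analyze trained autoencoders that go beyond PCA. The latter also prove a spectral lower bound for tied linear decoders.

The closest lower bounds for nonlinear pairs concern the manifold widths of DeVore, Howard, and Micchelli [10]. The idea of using the Borsuk–Ulam theorem to find antipodal inputs with the same code comes from that literature. For an operator between Hilbert spaces, it shows that continuous methods cannot improve on the uniform error $\sigma_{r+1}$ over the unit ball; see [11]. For Bayes risk, a single antipodal pair accounts for $\sigma_{r+1}^2$. We obtain the full tail $\sum_{i>r}\sigma_i^2$, together with uniqueness and stability.

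In distributionally robust estimation without a bottleneck, affine estimators are known to be minimax in several settings where a Gaussian distribution is least favorable [12, 13]. That argument does not survive a bottleneck, since the hard distribution must now depend on the network. Fries et al. [14] study worst-case low-rank approximation over convex hulls of covariances, with linear projections as competitors.

Besides Borsuk's theorems, we borrow the classical duality for moment problems [15]. The linear algebra in Lemma 3 and Theorem 5 is a form of the Sou–Rantzer solution of operator-norm reduced-rank regression; see [16, Section 3]. We prove the versions that we use.

## 3 Methods

### 3.1 Encoder-Decoder Architectures

**Definition 1 (Bottleneck Class).** For a positive integer $r$, let $\mathcal N_r$ be the set of maps $f=d\circ e$, where the encoder $e$ is continuous with values in $\mathbb R^r$ and the decoder $d$ is Borel measurable.

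The input and output spaces will be clear from context. The class contains all affine maps of rank at most $r$ and is closed under composition with affine maps on either side. It also contains every feedforward network with continuous activations that has a layer of width $r$ not bypassed by a skip connection. We place no bound on depth, on the other widths, or on Lipschitz constants. Some regularity of the encoder is necessary, since a Borel encoder can store $\mathbb R^n$ in one real number.

### 3.2 A Worst-Case Bayes Risk Approach

Write $R(f,P)$ for the mean squared error of $f$ under a distribution $P$. Given a class $\mathcal P$ of distributions described by moments, we study

$$
\inf_{f\in\mathcal N_r}\ \sup_{P\in\mathcal P}\ R(f,P).
$$

The supremum is essential. If $P$ has finite support, a generic linear functional separates its atoms, and one latent variable already loses no information.

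### 3.3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $C^\dagger$ for the pseudoinverse, and $C_r$ for any rank-$r$ truncated singular value decomposition of $C$. Singular values and eigenvalues are listed in decreasing order and padded with zeros. By the Eckart–Young theorem, the matrices $C_r$ are the minimizers of $\|C-A\|_F^2$ over $\operatorname{rank}A\le r$, and the minimum is $\sum_{i>r}\sigma_i(C)^2$. We often use

$$
\|p-a\|^2+\|p+a\|^2\ge 2\|a\|^2. \tag{2}
$$

A random vector is *isotropic* if it has mean zero and identity covariance. A *quadratic* is a polynomial $q$ of degree at most two. Its expectation is the same under all isotropic distributions, and we denote it by $\bar q$.

**Property 1.** A nonnegative quadratic has the form $q(\xi)=\|H\binom1\xi\|^2$ with $\|H\|_F^2=\bar q$. Hence $q(\xi)\le\bar q\,(1+\|\xi\|^2)$, and $\sqrt q$ is $\sqrt{\bar q}$-Lipschitz.

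**Theorem 1 (Borsuk [17]).**

(a) *A continuous map from a sphere in an $(r+1)$-dimensional Euclidean space to $\mathbb R^r$ takes the same value at some pair of antipodal points.*

(b) *Let $\Omega$ be a closed ball centered at the origin of an $r$-dimensional Euclidean space, and let $\varphi:\Omega\to\mathbb R^r$ be continuous. If $\varphi|_{\partial\Omega}$ is homotopic to an odd map through nowhere vanishing maps, then $\varphi$ has a zero.*

Our first lemma applies part (a) repeatedly along a flag of subspaces.

**Lemma 1 (Collapsed Directions).** *Let $e:\mathbb R^k\to\mathbb R^r$ be continuous, let $v_1,\dots,v_k$ be an orthonormal basis, and let $t_j>0$. There is an orthonormal basis $u_1,\dots,u_k$ such that for every $j>r$,*

$$
u_j\in\operatorname{span}(v_1,\dots,v_j)\qquad\text{and}\qquad e(t_ju_j)=e(-t_ju_j).
$$

*Proof.* Suppose $u_{r+1},\dots,u_{j-1}$ have been chosen. Their orthogonal complement in $\operatorname{span}(v_1,\dots,v_j)$ has dimension $r+1$. Theorem 1(a), applied to its sphere of radius $t_j$, gives $u_j$. At the end, complete the chosen vectors to an orthonormal basis. ∎

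The *moment matrix* of a distribution $P$ on $\mathbb R^k$ is $M(P)=\mathbb E_P\binom1\xi\binom1\xi^\top$.

**Lemma 2 (Quadratic Majorant, cf. [15]).** *Let $\mathcal M$ be a convex set of moment matrices that contains a positive definite matrix, and let $\mathcal P=\{P:M(P)\in\mathcal M\}$. Let $\ell\ge0$ be a Borel function with $c=\sup_{P\in\mathcal P}\mathbb E_P\ell<\infty$. Then there is a quadratic $q\ge\ell$ with $\mathbb E_Pq\le c$ for all $P\in\mathcal P$.*

*Proof.* The sets

$$
\{(M(P),t):P\text{ finitely supported},\ t\le\mathbb E_P\ell\}\qquad\text{and}\qquad\mathcal M\times(c,\infty)
$$

are convex and disjoint. Every affine function of $M(P)$ has the form $\mathbb E_Pq$ for a quadratic $q$. Separate the two sets within the affine space where the top-left matrix entry is $1$. This gives a number $\alpha$ and a quadratic $q$, not both zero, with $\alpha t\le\mathbb E_Pq$ on the first set and $\alpha t\ge\mathbb E_Pq$ on the second.

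Letting $t\to\infty$ shows $\alpha\ge0$. If $\alpha=0$, then $q\ge0$, while $\mathbb E_Pq\le0$ for some $P$ with $M(P)\succ0$. This forces $q=0$, which is excluded. So we may take $\alpha=1$. Point masses give $q\ge\ell$, and the second set gives $\mathbb E_Pq\le c$. ∎

The next two lemmas describe what a quadratic majorant forces on a network. In both, $g=d\circ e\in\mathcal N_r$ is defined on $\mathbb R^k$, $C$ is a matrix, and $q$ is a quadratic with

$$
\|g(\xi)-C\xi\|^2\le q(\xi)\qquad\text{for all }\xi. \tag{3}
$$

**Lemma 3 (Linearization).** *There are an orthogonal projector $\Pi$ of rank at most $r$ and a vector $\beta$ such that (3) also holds with $g(\xi)$ replaced by $\Pi C\xi+\beta$.*

*Proof.* Since $q\ge0$, we can write $q(\xi)=(\xi-\xi_0)^\top Q(\xi-\xi_0)+c$ with $Q\succeq0$ and $c\ge0$. Suppose $C^\top C-Q$ is positive definite on a subspace of dimension $r+1$. For each $t>0$, Theorem 1(a) gives a unit vector $u$ in that subspace with $g(\xi_0+tu)=g(\xi_0-tu)$. By (2) and (3),

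$$
t^2\|Cu\|^2\le t^2u^\top Qu+c,
$$

which fails for large $t$.

Hence, for $s>0$, the matrix $C(Q+sI)^{-1/2}$ has at most $r$ singular values greater than $1$. The projector $\Pi_s$ onto the corresponding left singular vectors satisfies $C^\top(I-\Pi_s)C\preceq Q+sI$. Let $\Pi$ be a limit point of $\Pi_s$ as $s\to0$, and put $\beta=(I-\Pi)C\xi_0$. ∎

**Lemma 4 (Every Code Occurs on Every Slice).** *Let $V$ be an $r$-dimensional subspace on which $C$ is injective. Suppose $\sqrt{q(v)}\le\frac12\|Cv\|+c_0$ for all $v\in V$ and some constant $c_0$. Then $e(z+V)=e(\mathbb R^k)$ for every $z\in\mathbb R^k$.*

*Proof.* Fix $z,\xi\in\mathbb R^k$. Since $\sqrt q$ is Lipschitz, (3) gives a constant $c$ with

$$
\|g(z+v)-Cv\|\le\tfrac12\|Cv\|+c\qquad(v\in V).
$$

Also by (3), $\|g\|$ is bounded by some $c'$ on the segment $[z,\xi]$. Let $\Omega=\{v\in V:\|Cv\|\le T\}$ with $T>4c+2c'$. For $v\in\partial\Omega$ and $t\in[0,1]$,

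$$
\|g(z+v)\|\ge \tfrac T2-c>c',\qquad \|g(z+v)-g(z-tv)\|\ge\tfrac{(1+t)T}2-2c>0.
$$

Different outputs have different codes. So neither of the homotopies

$$
e(z+v)-e\big((1-t)\xi+tz\big),\qquad e(z+v)-e(z-tv)
$$

vanishes on $\partial\Omega$. Together they join $v\mapsto e(z+v)-e(\xi)$ to an odd map. By Theorem 1(b), $e(z+v)=e(\xi)$ for some $v\in\Omega$. ∎

## 4 Theoretical Results

Throughout, $F\in\mathbb R^{m\times n}$. The matrices $\Gamma_X$ and $\Gamma_Y$ are nonzero and may be singular. Their factors $L_X\in\mathbb R^{n\times k}$ and $L_Y$ are taken to have full column rank.

### 4.1 Forward End-to-End Problem

**General Problem Formulation.** Fix any noise distribution with mean zero and second moment $\Gamma_{\mathcal E}$, and let $\mathcal E$ be independent of $X$. Let $\mathcal P$ consist of all distributions of $X$ with mean zero and second moment $\Gamma_X$. Put

$$
R(f,P)=\mathbb E\|f(X)-(FX+\mathcal E)\|^2,\qquad \sigma_i=\sigma_i(FL_X),\qquad R^*=\operatorname{tr}\Gamma_{\mathcal E}+\sum_{i>r}\sigma_i^2.
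$$

The linear baseline $\widehat A=(FL_X)_rL_X^\dagger$ has risk $R^*$ under every $P\in\mathcal P$.

**Theorem 2 (Forward End-to-End Problem).** *Let $f\in\mathcal N_r$ and $\delta=\sup_{P\in\mathcal P}R(f,P)-R^*$.*

(i) *Some $P\in\mathcal P$, uniform on $2k$ points, satisfies $R(f,P)\ge R^*$. Consequently*

$$
\min_{f\in\mathcal N_r}\ \sup_{P\in\mathcal P}\ R(f,P)=R^*.
$$

(ii) *If $\delta\le\sigma_r^2/9$, then $R(f,P)\ge R^*-\frac43\delta$ for every $P\in\mathcal P$.*

(iii) *If $\delta\le\sigma_r^2/9$, there is a matrix $A$ of rank at most $r$ and risk at most $R^*+\delta$ such that, for all $P\in\mathcal P$ and all $x\in\operatorname{ran}\Gamma_X$,*

$$
\mathbb E_P\|f(X)-AX\|^2\le6\delta,\qquad \|f(x)-Ax\|^2\le6\delta\,(1+x^\top\Gamma_X^\dagger x).
$$

*In particular, $f$ is a minimizer if and only if it agrees on $\operatorname{ran}\Gamma_X$ with some choice of $(FL_X)_rL_X^\dagger$.*

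Two noiseless examples with $F=\Gamma_X=I_k$ show that the constants in (ii) are of the right order.

- **The factor $4/3$ cannot be replaced by a number below $1$.** Take $k=2$, $r=1$, and $f(x)=(x_1,t|x_1|)$ with small $t>0$. The risk is $1+t^2-2t\,\mathbb E[|X_1|X_2]$. The last expectation approaches $\pm1$ when $X_1$ is symmetric and rarely nonzero and $\pm X_2$ is the standardization of $|X_1|$. Thus $\delta=2t+t^2$, and the gain approaches $2t-t^2$.
- **The threshold cannot be raised to $2\sigma_r^2$.** Take $2\le r<k$ and a finitely supported $P_0\in\mathcal P$. Encode the first $r-2$ coordinates together with $\sum_j\theta_j(x)\omega_j\in\mathbb R^2$. Here the $\omega_j$ are distinct unit vectors, and the $\theta_j\ge0$ are disjoint bumps, each equal to $1$ only at the $j$th atom. Decode $\omega_j$ as that atom, and otherwise pad the $r-2$ coordinates with zeros. Then $\delta\le2$, while the gain on $P_0$ is $k-r$.

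*Proof.* Write $X=L_X\xi$, so that $\xi$ ranges over the isotropic vectors in $\mathbb R^k$. Put $C=FL_X$, $g(\xi)=f(L_X\xi)$, and $\tau=\sum_{i>r}\sigma_i^2$. Then $g\in\mathcal N_r$ and

$$
R(f,P)=\operatorname{tr}\Gamma_{\mathcal E}+\mathbb E\|g(\xi)-C\xi\|^2.
$$

For (i), apply Lemma 1 to the encoder of $g$, with $t_j=\sqrt k$ and with the right singular vectors of $C$ as the $v_j$. The uniform distribution on the points $\pm\sqrt k\,u_j$ is isotropic. For $j>r$ we have $g(\sqrt k\,u_j)=g(-\sqrt k\,u_j)$ and $\|Cu_j\|\ge\sigma_j$. By (2),

$$
\mathbb E\|g(\xi)-C\xi\|^2\ge\sum_{j>r}\|Cu_j\|^2\ge\tau.
$$

For (ii) and (iii), Lemma 2 gives a quadratic $q$ satisfying (3) with $\bar q\le\tau+\delta$. If $\operatorname{rank}C\le r$, then $\tau=0$. In that case (ii) is immediate, and (iii) follows from Property 1 with $A=\widehat A$. So assume $\operatorname{rank}C>r$.

*Step 1: a candidate subspace.* Take $\Pi$ and $\beta$ from Lemma 3, and put $D=(I-\Pi)C$. Then $\|D\xi-\beta\|^2\le q(\xi)$, and taking expectations gives $\|D\|_F^2\le\tau+\delta$. Hence

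$$
\sum_{i\le r}\sigma_i(\Pi C)^2=\|C\|_F^2-\|D\|_F^2\ge\sum_{i\le r}\sigma_i^2-\delta.
$$

Since $\sigma_i(\Pi C)\le\sigma_i$ for every $i$, we get $\sigma_r(\Pi C)^2\ge\sigma_r^2-\delta$. This number is positive and at least $8\delta$. So the row space $V$ of $\Pi C$ has dimension $r$, the matrix $C$ is injective on $V$, and

$$
8\delta\|v\|^2\le\|Cv\|^2\qquad(v\in V). \tag{4}
$$

*Step 2: a small quadratic.* Let $P_V$ be the orthogonal projector onto $V$, and write $\xi=v+z$ with $v=P_V\xi$. Since $\Pi Cz=0$, we have $Dz=Cz$ and $\langle Dv,Dz\rangle=\langle Cv,Cz\rangle$. Define

$$
\begin{aligned}
h(\xi)&=q(\xi)-\|D\xi-\beta\|^2+\|Dv-\beta\|^2\\
&=q(\xi)-\|Cz\|^2-2\langle Cv-\beta,Cz\rangle .
\end{aligned}
$$

The first line shows that $h\ge0$. The inner product in the second line has mean zero. By the Eckart–Young theorem,

$$
0\le\bar h=\bar q-\|C(I-P_V)\|_F^2\le\delta. \tag{5}
$$

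Expanding the left side of (3) gives, for every $\xi=v+z$,

$$
\|g(\xi)-Cv\|^2\le h(v+z)+2\langle g(\xi)-\beta,Cz\rangle. \tag{6}
$$

*Step 3: reflection.* On $V$ we have $q=h$. Property 1, (4), and (5) give $\sqrt{q(v)}\le\sqrt\delta+\frac12\|Cv\|$, so Lemma 4 applies.

Fix $\xi=v+z$ and let $p=g(\xi)$. By Lemma 4 there is $v'\in V$ with $g(v'-z)=p$. At that point (6) reads

$$
\|p-Cv'\|^2\le h(v'-z)-2\langle p-\beta,Cz\rangle. \tag{7}
$$

Put $\Sigma=\|p-Cv\|^2+\|p-Cv'\|^2$. By (4), $\delta\|v-v'\|^2\le\frac18\|Cv-Cv'\|^2\le\Sigma/4$. The Lipschitz bound in Property 1 then gives

$$
\sqrt{h(v'-z)}\le\sqrt{h(v-z)}+\tfrac12\sqrt\Sigma .
$$

Using $(a+b)^2\le2a^2+2b^2$ and $(a+b)^2\le\frac43a^2+4b^2$, we obtain

$$
h(v'-z)\le2h(v-z)+\tfrac12\Sigma,\qquad h(v'-z)\le\tfrac43h(v-z)+\Sigma. \tag{8}
$$

*Step 4: conclusions.* Add (6) and (7), so that the inner products cancel. The first bound in (8) yields

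$$
\|g(\xi)-CP_V\xi\|^2\le\Sigma\le2h(v+z)+4h(v-z).
$$

The map $v+z\mapsto v-z$ is orthogonal, so the right side is a nonnegative quadratic of mean $6\bar h\le6\delta$. With Property 1, this proves both inequalities in (iii) for $A=CP_VL_X^\dagger$. The risk of $A$ is at most $R^*+\delta$, because $\|C(I-P_V)\|_F^2\le\bar q$ by (5).

Next, (7) and the second bound in (8) give

$$
\begin{aligned}
\|g(\xi)-C\xi\|^2&=\|p-Cv\|^2-2\langle p-\beta,Cz\rangle+2\langle Cv-\beta,Cz\rangle+\|Cz\|^2\\
&\ge\Sigma-h(v'-z)+2\langle Cv-\beta,Cz\rangle+\|Cz\|^2\\
&\ge-\tfrac43h(v-z)+2\langle Cv-\beta,Cz\rangle+\|Cz\|^2.
\end{aligned}
$$

The last line does not involve $v'$, and its mean is at least $\tau-\frac43\delta$. This proves (ii).

Finally, if $\delta=0$, then (iii) shows that $f=A$ on $\operatorname{ran}\Gamma_X$ and that $AL_X$ is a best rank-$r$ approximation of $C$. Conversely, $X\in\operatorname{ran}\Gamma_X$ almost surely, so every $f$ of the stated form has risk $R^*$. ∎

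**Remark 1 (Affine Linear Version).** If the mean $\mu_X$ and the covariance are prescribed, apply Theorem 2 to $x\mapsto f(x+\mu_X)-F\mu_X$. The minimizers are then the affine maps of [1, Theorem 3]. If only the second moment is prescribed, the class $\mathcal P$ grows but the risk of $\widehat A$ does not change. So the minimax value and the minimizers stay the same.

**Remark 2 (Hilbert Spaces).** The minimax value is also $R^*$ when $F$ is bounded between separable Hilbert spaces and the second moments are trace class. Take $L_X=\Gamma_X^{1/2}$ and continue the induction of Lemma 1 indefinitely with $t_j=2^j$. Complete the resulting vectors to an orthonormal basis, giving the added vectors radii $2,4,8,\dots$. For each basis vector $u$ of radius $t$, put mass $1/(2t^2)$ at each of $\pm tL_Xu$, and put the remaining mass at $0$. This distribution has second moment $\Gamma_X$, and (2) bounds the risk below by $R^*$. The value is attained by $\Pi F$, where $\Pi$ projects onto the leading $r$ left singular vectors of $FL_X$.

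**Autoencoding, a Special Case.** Take $F=I$ and $\mathcal E=0$. Then PCA is minimax among all autoencoders in $\mathcal N_r$, with value $\sum_{i>r}\lambda_i(\Gamma_X)$. If $\lambda_r>\lambda_{r+1}$, it is the only minimax autoencoder on $\operatorname{ran}\Gamma_X$.

### 4.2 Inverse End-to-End Problem

**General Problem Formulation.** The derivation of (1) uses independence only through $\mathbb E[X\mathcal E^\top]=0$. We first take $\mathcal P$ to be all distributions of $(X,\mathcal E)$ that have mean zero, second moments $\Gamma_X$ and $\Gamma_{\mathcal E}$, and satisfy this identity. Then $Y=FX+\mathcal E$ has second moment $\Gamma_Y=F\Gamma_XF^\top+\Gamma_{\mathcal E}$. Put

$$
R(f,P)=\mathbb E\|f(Y)-X\|^2,\qquad C=\Gamma_XF^\top L_Y^{\dagger\top},\qquad R^*=\operatorname{tr}\Gamma_X-\sum_{i\le r}\sigma_i^2,
$$

where now $\sigma_i=\sigma_i(C)$. The baseline $\widehat A=C_rL_Y^\dagger$ has risk $R^*$ under every $P\in\mathcal P$.

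**Theorem 3 (Inverse End-to-End Problem).** *We have*

$$
\min_{f\in\mathcal N_r}\ \sup_{P\in\mathcal P}\ R(f,P)=R^*,
$$

*and $f$ is a minimizer if and only if it agrees on $\operatorname{ran}\Gamma_Y$ with some choice of $C_rL_Y^\dagger$. Suppose further that $\delta=\sup_PR(f,P)-R^*\le\sigma_r^2/9$. Then $R(f,P)\ge R^*-\frac{11}3\delta$ for every $P\in\mathcal P$, and Theorem 2(iii) holds with $Y$ and $\Gamma_Y$ in place of $X$ and $\Gamma_X$.*

*Proof.* Let $K=CL_Y^\dagger$ and $W=X-KY$. Since $\operatorname{ran}(F\Gamma_X)\subseteq\operatorname{ran}\Gamma_Y$, the vector $W$ is uncorrelated with $Y$ and has second moment $S=\Gamma_X-CC^\top$. Conversely, every centered uncorrelated pair $(Y,W)$ with second moments $\Gamma_Y$ and $S$ defines a member of $\mathcal P$ through $X=KY+W$ and $\mathcal E=Y-FX$.

Let $\tau=\sum_{i>r}\sigma_i^2$, so that $R^*=\operatorname{tr}S+\tau$. The quantity $R_0=\mathbb E\|f(Y)-KY\|^2$ is the risk in a noiseless forward problem with input $Y$ and $KL_Y=C$. When $R_0$ is finite,

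$$
R(f,P)=R_0+\operatorname{tr}S-2\,\mathbb E\langle f(Y),W\rangle. \tag{9}
$$

When $R_0$ is infinite, so is $R(f,P)$. Choosing $W$ independent of $Y$ shows that $\sup R_0-\tau\le\sup_P R(f,P)-R^*$. Theorem 2 now gives the minimax value, the minimizers, and the approximation by a linear map.

For the remaining claim, let $P'$ be obtained from $P$ by replacing $W$ with $-W$. By (9) and Theorem 2(ii),

$$
R(f,P)+R(f,P')=2(R_0+\operatorname{tr}S)\ge2R^*-\tfrac83\delta .
$$

Since $R(f,P')\le R^*+\delta$, the claim follows. ∎

The affine version follows by translation, as in Remark 1. The proof uses only the joint second moments of $(X,Y)$. It therefore applies to the class of all centered pairs with any prescribed joint covariance, with $\mathbb E[XY^\top]$ in place of $\Gamma_XF^\top$.

**Independent Noise.** A linear map cannot benefit from knowing that $X$ and $\mathcal E$ are independent, but a nonlinear map might. Let $\mathcal P_{\rm ind}\subset\mathcal P$ consist of the independent pairs, and define

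$$
R_{\rm ind}=\inf_{f\in\mathcal N_r}\ \sup_{P\in\mathcal P_{\rm ind}}R(f,P).
$$

Let $B=FL_X$ and $\Theta=B^\top\Gamma_Y^\dagger B$. Write $\lambda_i$ for the eigenvalues of $L_X^\top L_X$ and $\rho_i^2$ for those of $\Theta$. The numbers $\rho_i\in[0,1]$ are the canonical correlations of $X$ and $Y$.

**Theorem 4 (Independent Noise).**

(i) *For every $F$, $\Gamma_X$, and $\Gamma_{\mathcal E}$,*

$$
\max\Big\{\tfrac12R^*,\ \operatorname{tr}\Gamma_X-\sum_{i\le r}\lambda_i\rho_i^2\Big\}\le R_{\rm ind}\le R^*.
$$

(ii) *If one orthonormal basis diagonalizes both $L_X^\top L_X$ and $\Theta$ with nonincreasing diagonals, then $R_{\rm ind}=R^*$.*

(iii) *For every $\kappa>1$ there is a problem with $F=I$ and positive diagonal $\Gamma_X,\Gamma_{\mathcal E}$, a width $r$, and a map $f\in\mathcal N_r$ with continuous decoder, such that*

$$
\operatorname{tr}\Gamma_X-R(f,P)\ge\kappa\,(\operatorname{tr}\Gamma_X-R^*)>0\qquad\text{for every }P\in\mathcal P_{\rm ind}.
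$$

*In particular, $R_{\rm ind}<R^*$ for this problem.*

Part (ii) covers every forward operator and every noise covariance when $\Gamma_X$ is a multiple of an orthogonal projector. It also covers diagonal models whose signal-to-noise ratios are ordered like the signal variances. In part (iii), the nonlinear map explains $\kappa$ times as much variance as the baseline.

*Proof.* Part (iii) is proved in the Appendix. The upper bound in (i) is the risk of $\widehat A$.

For the lower bounds, fix $f=d\circ e$ and a large $t$. If $r>k$, replace $r$ by $k$ below; the encoder then plays no role. Lemma 1 gives orthonormal vectors $u_{r+1},\dots,u_k$ with $f(tBu_j)=f(-tBu_j)$. Let $U$ be their orthogonal complement. Put $\mathcal I=\{i\le r:\rho_i>0\}$ and $s_i=\rho_i^{-2}-1$ for $i\in\mathcal I$.

We claim that $U$ has an orthonormal basis $u_1,\dots,u_r$ with

$$
\sum_{i\in\mathcal I}s_i(Bu_i)(Bu_i)^\top\preceq\Gamma_{\mathcal E},\qquad Bu_i=0\ \text{ for } i\le r,\ i\notin\mathcal I. \tag{10}
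$$

Suppose first that $\Gamma_{\mathcal E}\succ0$, and let $Z=B^\top\Gamma_{\mathcal E}^{-1}B$. Then $\Theta=Z(I+Z)^{-1}$, so $Z$ has eigenvalues $\rho_i^2/(1-\rho_i^2)$. Take an ordered eigenbasis of the compression of $Z$ to $U$. The vectors $\Gamma_{\mathcal E}^{-1/2}Bu_i$ are orthogonal, and by interlacing their squared norms are at most $\rho_i^2/(1-\rho_i^2)$. This gives (10).

For singular $\Gamma_{\mathcal E}$, apply this to $\Gamma_{\mathcal E}+sI$ and take a limit point of the bases as $s\to0$. The matrices $\Theta$ converge because $\operatorname{ran}B\subseteq\operatorname{ran}\Gamma_Y$. The set $\mathcal I$ depends only on $\operatorname{rank}B$. This proves the claim.

Write the difference of the two sides of the matrix inequality in (10) as $\sum_{l\le m}w_lw_l^\top$. Define independent vectors as follows.

- $X$ takes each value $\pm tL_Xu_i$, for $i\le k$, with probability $1/(2t^2)$. Otherwise it is $0$.
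- $\mathcal E$ takes each value $\pm tBu_i$, for $i\in\mathcal I$, with probability $s_i/(2t^2)$, and each value $\pm tw_l$ with probability $1/(2t^2)$. Otherwise it is $0$.

Masses at coinciding points are added. For large $t$ this defines $P_t\in\mathcal P_{\rm ind}$, and $\pi_t=\min\{\Pr(X=0),\Pr(\mathcal E=0)\}\to1$. Keeping only the events $\{X\ne0,\mathcal E=0\}$ and $\{X=0\}$ gives

$$
R(f,P_t)\ge\frac{\pi_t}{2t^2}\sum_{\pm}\Big[\sum_{i\le k}\|f(\pm tBu_i)\mp tL_Xu_i\|^2+\sum_{i\in\mathcal I}s_i\|f(\pm tBu_i)\|^2\Big].
$$

For $i\notin\mathcal I$ the two outputs coincide, and we use (2). For $i\in\mathcal I$ we use $\|p-x\|^2+s_i\|p\|^2\ge(1-\rho_i^2)\|x\|^2$. Hence

$$
R(f,P_t)\ge\pi_t\Big(\operatorname{tr}\Gamma_X-\sum_{i\le r}\rho_i^2\|L_Xu_i\|^2\Big)\ge\pi_t\Big(\operatorname{tr}\Gamma_X-\sum_{i\le r}\rho_i^2\lambda_i\Big).
$$

The last step is summation by parts with $\sum_{i\le j}\|L_Xu_i\|^2\le\sum_{i\le j}\lambda_i$. Letting $t\to\infty$ proves the spectral bound in (i).

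Since $\rho_i\le1$ and $CC^\top\preceq\Gamma_X$, this bound is at least $\sum_{i>r}\lambda_i\ge\tau$. Under the Gaussian member of $\mathcal P_{\rm ind}$, the vector $W$ is independent of $Y$, so (9) gives $R_{\rm ind}\ge\operatorname{tr}S$. Therefore $2R_{\rm ind}\ge\tau+\operatorname{tr}S=R^*$.

Finally, $CC^\top=L_X\Theta L_X^\top$. Under the hypothesis of (ii) this gives $\sigma_i^2=\lambda_i\rho_i^2$, and the bounds in (i) meet. ∎

**Data Denoising, a Special Case.** For $F=I$ and $\Gamma_{\mathcal E}=s^2I$, the matrix $\Theta$ is a nondecreasing function of $L_X^\top L_X$. By Theorem 4(ii), the truncated Wiener filter is minimax in $\mathcal N_r$ for independent white noise.

Table 1 summarizes these results.

| Task | Minimax risk over $\mathcal N_r$ | Result |
|---|---|---|
| Forward | $\operatorname{tr}\Gamma_{\mathcal E}+\sum_{i>r}\sigma_i(FL_X)^2$ | Theorem 2 |
| Autoencoding | $\sum_{i>r}\lambda_i$ | Theorem 2 |
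| Inverse, uncorrelated noise | $\operatorname{tr}\Gamma_X-\sum_{i\le r}\sigma_i(\Gamma_XF^\top L_Y^{\dagger\top})^2$ | Theorem 3 |
| Denoising, independent white noise | $\operatorname{tr}\Gamma_X-\sum_{i\le r}\lambda_i^2/(\lambda_i+s^2)$ | Theorem 4 |

**Table 1.** Each value is attained by the corresponding linear map in (1).

### 4.3 Uncertain Moments

Moments estimated from data are known only up to a confidence region. The advantage of linear maps persists for any convex region.

**Theorem 5 (Uncertain Moments).** *Let $\mathcal P$ consist of all distributions of an input-target pair $(Y,X)$ whose moment matrix lies in a nonempty convex set of moment matrices. For every $f\in\mathcal N_r$ there are a matrix $A$ of rank at most $r$ and a vector $b$ with*

$$
\sup_{P\in\mathcal P}\mathbb E\|AY+b-X\|^2\le\sup_{P\in\mathcal P}\mathbb E\|f(Y)-X\|^2.
$$

This does not follow from Theorem 3, because one affine map must serve all the admissible moments at once.

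*Proof.* We may assume that the right side is a finite number $c$. Let $\mathcal A$ be the smallest affine subspace carrying every $P\in\mathcal P$. By convexity, some $P\in\mathcal P$ has a positive definite moment matrix in affine coordinates on $\mathcal A$. Lemma 2 gives a quadratic $q$ with $q(y,x)\ge\|f(y)-x\|^2$ on $\mathcal A$ and $\mathbb E_Pq\le c$ on $\mathcal P$.

Write $\mathcal A=\{(y,x_0(y)+w):y\in\mathcal Y,\ w\in\mathcal W\}$, where $\mathcal Y$ is an affine subspace, $x_0$ is an affine map, and $\mathcal W$ is a linear subspace. For $s>0$ define

$$
\Phi(y,p)=\min_{w\in\mathcal W}\Big[q(y,x_0(y)+w)+s\|w\|^2-\|p-x_0(y)-w\|^2\Big].
$$

At $p=f(y)$ the bracket is at least $s\|w\|^2$. Its Hessian in $w$ does not depend on $(y,p)$, so it is positive definite. Thus $\Phi$ is a quadratic and $\Phi(y,f(y))\ge0$.

For fixed $y$, the function $\Phi+\|p\|^2$ is a minimum of affine functions of $p$. So $\Phi$ is strictly concave in $p$. Completing the square gives

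$$
\Phi(y,p)=q'(y)-\|H(p-Ky-p_0)\|^2
$$

with $H$ invertible and $q'$ quadratic. Apply Lemma 3 on $\mathcal Y$ to $g=H(f-p_0)$ and $C=HK$. It yields an affine map $f_s$ of rank at most $r$ with $\Phi(y,f_s(y))\ge0$, that is,

$$
\|f_s(y)-x_0(y)-w\|^2\le q(y,x_0(y)+w)+s\|w\|^2\qquad(y\in\mathcal Y,\ w\in\mathcal W).
$$

Taking $w=0$ shows that the coefficients of $f_s$ are bounded. A limit point as $s\to0$ has rank at most $r$, and its squared error is at most $q$ on $\mathcal A$. Compose it with the orthogonal projection onto $\mathcal Y$ and take expectations. ∎

## 5 Discussion and Conclusions

The closed forms of [1] are optimal in a much larger class than the one in which they were derived. When only second moments are known, no continuous encoder and no decoder improve their guarantee. A network that beats the baseline on one distribution must lose to it on another with the same moments. Its advantage therefore rests on further information about the data. Theorem 4(iii) shows that independence of signal and noise can already be such information.

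These results have limits. They are minimax statements about a fixed deterministic network, and they do not say that linear maps are best for any particular dataset. We have not determined $R_{\rm ind}$ in general. The constants in Theorems 2 and 3 are not optimized, and the counterexample requires very large dimensions.

## References

1. A. DeLise, K. Loh, K. Patel, M. Teague, A. Arnold, M. Chung. Optimal linear baseline models for scientific machine learning. arXiv:2508.05831, 2025.
2. C. Eckart, G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 1936.
3. A. J. Izenman. Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.* 5, 1975.
4. P. Baldi, K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks* 2, 1989.
5. S. Friedland, A. Torokhti. Generalized rank-constrained matrix approximations. *SIAM J. Matrix Anal. Appl.* 29, 2007.
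6. G. Carere, H. C. Lie. Generalised rank-constrained approximations of Hilbert–Schmidt operators on separable Hilbert spaces and applications. arXiv:2408.05104, 2024.
7. M. D. Kvalheim, E. D. Sontag. Why should autoencoders work? *Trans. Mach. Learn. Res.*, 2024.
8. V. Conde Mendes, L. Bardone, C. Koller, J. Medina Moreira, V. Erba, E. Troiani, L. Zdeborová. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680, 2026.
9. H. Lee, G. Braun, M. Imaizumi. Autoencoders with learnable activation achieve optimal reconstruction on nonlinear manifolds. arXiv:2612.14268, 2026.
10. R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
11. S. Dahlke, E. Novak, W. Sickel. Optimal approximation of elliptic problems by linear and nonlinear mappings I. *J. Complexity* 22, 2006.
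12. S. Shafieezadeh-Abadeh, V. A. Nguyen, D. Kuhn, P. Mohajerin Esfahani. Wasserstein distributionally robust Kalman filtering. arXiv:1809.08830, 2018.
13. V. A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn, P. Mohajerin Esfahani. Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. arXiv:1911.03539, 2019.
14. A. Fries, M. Reichstein, D. Blei, J. Peters. Worst-case low-rank approximations. arXiv:2603.11304, 2026.
15. K. Isii. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.* 14, 1962.
16. P. Kacham, D. P. Woodruff. Reduced-rank regression with operator norm error. arXiv:2011.04564, 2020.
17. K. Borsuk. Drei Sätze über die $n$-dimensionale euklidische Sphäre. *Fund. Math.* 20, 1933.
18. P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.
19. D. Krieg, E. Novak, M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.

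## Appendix: A Nonlinear Denoiser for Independent Noise

We prove Theorem 4(iii). The network combines two codes. The first performs well when either the signal or the noise vanishes. The second locates the observation outside an exceptional set, which a sum of two independent vectors is unlikely to hit when both are large.

### A.1 A Two-Dimensional Code

Let $G=\operatorname{diag}(2^{-1},\dots,2^{-\ell})$, and let $T(y)=\sum_i(Gy)_i$ for $y\in\mathbb R^\ell$.

**Lemma 5.** *There are a linear map $a$ on $\mathbb R^\ell$ and a map $b\in\mathcal N_2$ with continuous decoder such that both $\varphi=a$ and $\varphi=b$ satisfy*

$$
2\langle\varphi(y),y\rangle\ge T(y)^2,\qquad\|\varphi(y)\|\le20\|G^2y\|. \tag{11}
$$

*Proof.* Put $z=Gy$, $T=T(y)$, and $M_i=\sum_{j\le i}|z_j|$. Since $2^{-i}M_i=\sum_{j\le i}2^{-(i-j)}|(Gz)_j|$, Young's convolution inequality gives

$$
\sum_i4^{-i}M_i^2\le4\|G^2y\|^2. \tag{12}
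$$

Define $a(y)_i=2^{-i}\sum_{j\le i}z_j$. Then $2\langle a(y),y\rangle=T^2+\|z\|^2$, and (12) bounds $\|a(y)\|$.

For $T\ne0$, interpolate the values $M_i+i|T|/(4\ell)$, for $0\le i\le\ell$, piecewise linearly. The interpolant increases strictly from $0$ to more than $|T|$. It equals $|T|/2$ at a unique $t\in(0,\ell)$, which depends continuously on $y$. Encode $y$ by $(T,Tt)$, extended continuously by $(0,0)$ where $T=0$. With $\operatorname{med}$ denoting the median, decode by

$$
b(y)_j=2^{-j}\operatorname{med}\big(0,\ T,\ (j+1)T-Tt\big).
$$

If $T=0$, then $b(y)=0$ and (11) holds. Otherwise $b(y)_j=2^{-j}T\theta_j$, where $\theta_j=\operatorname{med}(0,1,j+1-t)$. Let $i=\lfloor t\rfloor$. Then $\theta_j=1$ for $j>i$ and $\theta_j=0$ for $j<i$. Also $M_i\le|T|/2$ and $M_{i+1}\ge|T|/4$. Hence

$$
\langle b(y),y\rangle\ge T^2-|T|M_i\ge\tfrac12T^2,
$$

and, by (12),

$$
\|b(y)\|^2\le\tfrac43\,4^{-i}T^2\le\tfrac{256}3\,4^{-(i+1)}M_{i+1}^2\le400\|G^2y\|^2.\qquad∎
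$$

### A.2 A Side Channel of Bounded Width

Encoding a point continuously through several families of small cells is a known device; compare [18, 19]. Here we choose the cell boundaries so that they avoid large sumsets.

**Lemma 6.** *Let $\eta\in(0,1)$ and let $p>4096\,\eta^{-3}$ be an integer. For all sufficiently large $n$ and every $\gamma\in(0,\frac14)$, there is a map $(\psi,\chi):\mathbb R^n\to[0,1]\times\mathbb R^n$ in $\mathcal N_{2p}$, with continuous decoder, such that $\|\chi(y)-\psi(y)y\|\le\gamma$ for all $y$, and*

$$
\mathbb E\big[\|X\|\,\|\mathcal E\|\,\mathbf 1\{\psi(X+\mathcal E)<1\}\big]\le\eta n \tag{13}
$$

*for all independent $X,\mathcal E$ with second moments at most $I_n$.*

*Proof.* Let $N=\lfloor\eta^2n/512\rfloor$. Take $n$ so large that $N\ge\eta^2n/1024$ and $2/\sqrt n\le\eta/8$.

A *configuration* consists of points $x_1,\dots,x_N,\varepsilon_1,\dots,\varepsilon_N$ of norm at most $n$ and a set $\mathcal S\subseteq\{1,\dots,N\}^2$ with $|\mathcal S|\ge\eta N^2/2$. We require its *sums* $x_i+\varepsilon_j$, for $(i,j)\in\mathcal S$, to be pairwise at least $\frac12$ apart. The choice of $p$ gives $p|\mathcal S|>2Nn$.

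*Step 1: generic walls.* Cover the closed ball of radius $2n$ by finitely many open balls of radius $\gamma/2$, with centers $c_1,c_2,\dots$. For each $l\le p$ and each center $c_a$, choose a radius $\varrho_{l,a}\in(\gamma/2,\gamma)$. Let $W_l$ be the union over $a$ of the spheres with center $c_a$ and radius $\varrho_{l,a}$.

Suppose all sums of some configuration lie in $\bigcap_lW_l$. Each sphere has diameter less than $\frac12$, so it contains at most one sum. Thus $p|\mathcal S|$ different radius parameters have the form $\|x_i+\varepsilon_j-c_a\|$. For a fixed pattern of indices, the vector of these radii lies in a Lipschitz image of $\mathbb R^{2Nn}$, which is a null set in $\mathbb R^{p|\mathcal S|}$. There are finitely many patterns. We may therefore fix radii for which no configuration has all its sums in $\bigcap_lW_l$.

*Step 2: the code.* Choose distinct unit vectors $\omega_a\in\mathbb R^2$. Let $a_l(y)$ be the least $a$ with $\|y-c_a\|<\varrho_{l,a}$, and put

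$$
s_l(y)=\operatorname{dist}(y,W_l)\,\omega_{a_l(y)}.
$$

Set $s_l(y)=0$ if there is no such $a$. Membership in each ball is locally constant off $W_l$, so $s_l$ is continuous. On the ball of radius $2n$, it vanishes only on $W_l$.

The configurations form a compact set. By Step 1 there is $\zeta>0$ such that every configuration has a sum $y$ with $\sum_l\|s_l(y)\|\ge\zeta$. Define

$$
\theta_l=\frac{\|s_l\|}{\max\{\zeta,\sum_{j}\|s_j\|\}},\qquad\psi=\sum_l\theta_l,\qquad\chi=\sum_{l:\,s_l\ne0}\theta_l\,c_{a_l}.
$$

These are continuous functions of $(s_1,\dots,s_p)$ on the closed set $(\bigcup_a\mathbb R_{\ge0}\,\omega_a)^p$. By the Tietze extension theorem, they extend continuously to $\mathbb R^{2p}$. We have $\|\chi(y)-\psi(y)y\|\le\gamma$, and every configuration has a sum at which $\psi=1$.

*Step 3: independence.* Suppose (13) fails. The measures

$$
\mu(dx)=n^{-1/2}\|x\|\,P_X(dx),\qquad\nu(d\varepsilon)=n^{-1/2}\|\varepsilon\|\,P_{\mathcal E}(d\varepsilon)
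$$

have mass at most $1$, and $(\mu\otimes\nu)\{\psi(x+\varepsilon)<1\}>\eta$. Make each a probability measure by giving its missing mass to a dummy symbol. Draw $x_1,\dots,x_N$ from $\mu$ and then $\varepsilon_1,\dots,\varepsilon_N$ from $\nu$, all independently.

Call a non-dummy draw *bad* if its norm lies outside $[1,n]$, or if its distance to the span $V$ of the earlier non-dummy draws is less than $\frac12$. The first event has probability at most $2/\sqrt n$, by the second moment bound. A point of norm at least $1$ in the second event satisfies $\|x\|\le2\|P_Vx\|$. Given the earlier draws, such points have $\mu$-mass at most

$$
2n^{-1/2}\,\mathbb E\|P_VX\|\le2\sqrt{2N/n}\le\eta/8,
$$

and the same holds for $\nu$. So each draw is bad with probability at most $\eta/4$.

Let $\mathcal S$ consist of the pairs $(i,j)$ for which neither draw is a dummy or bad and $\psi(x_i+\varepsilon_j)<1$. Then $\mathbb E|\mathcal S|\ge\eta N^2/2$. Fix an outcome with $|\mathcal S|\ge\eta N^2/2$.

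The difference of the sums for two distinct pairs in $\mathcal S$ is a nontrivial combination of good draws with coefficients $\pm1$. The latest draw in this combination is at least $\frac12$ from the span of the others. So the sums are pairwise at least $\frac12$ apart. Replacing unused draws by $0$ gives a configuration with $\psi<1$ at every sum. This contradicts Step 2. ∎

### A.3 Proof of Theorem 4(iii)

Fix $\ell\ge28000\,\kappa$. Split $\mathbb R^n$ into $J$ blocks of length $\ell$, so that $n=J\ell$, and let $G$, $a$, and $b$ act on each block. Take

$$
F=I,\qquad\Gamma_X=G^{-2},\qquad\Gamma_{\mathcal E}=G^{-4}.
$$

Both second moments are at most $16^\ell I$. Apply Lemma 6 with $\eta=16^{-\ell}/128$ to the vectors divided by $4^\ell$, and scale back. The integer $p$ depends only on $\ell$. For large $J\ge p$ and arbitrarily small $\gamma$, we obtain $\psi$ and $\chi$ with $\|\chi(y)-\psi(y)y\|\le\gamma$ and

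$$
\mathbb E\big[\|X\|\,\|\mathcal E\|\,\mathbf 1\{\psi(Y)<1\}\big]\le n/128\qquad\text{for all }P\in\mathcal P_{\rm ind}. \tag{14}
$$

Put $\varphi=\psi a+(1-\psi)b$. By convexity, $\varphi$ satisfies (11) on each block.

Consider one block, and write $y=x+\varepsilon$ there. We have $|T(x)|\le\|x\|$, and (11) gives $\|\varphi\|\le5\|y\|$ and $\|a(\varepsilon)\|\le5\|\varepsilon\|$. We claim that

$$
T(x)^2-2\langle\varphi,x\rangle+2\langle a(\varepsilon),x\rangle\le32\,\|x\|\,\|\varepsilon\|\,\mathbf 1\{\psi<1\}. \tag{15}
$$

If $\psi=1$, the left side is $T(x)^2-2\langle a(x),x\rangle\le0$. Otherwise, the third term is at most $10\|x\|\|\varepsilon\|$, and there are two cases for the first two terms.

- If $\|x\|\le\|\varepsilon\|$, they total at most $\|x\|^2+10\|y\|\|x\|\le21\|x\|\|\varepsilon\|$.
- If $\|\varepsilon\|\le\|x\|$, then by (11) they total at most $T(x)^2-T(y)^2+2\langle\varphi,\varepsilon\rangle\le22\|x\|\|\varepsilon\|$.

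This proves (15).

Sum (15) over the blocks, apply the Cauchy–Schwarz inequality on the right, and take expectations. Each block has $\mathbb E\,T(X)^2=\ell$, and $\mathbb E\langle a(\mathcal E),X\rangle=0$. By (14),

$$
2\,\mathbb E\langle\varphi(Y),X\rangle\ge\tfrac34n.
$$

By (11), $\mathbb E\|\varphi(Y)\|^2\le400\operatorname{tr}(G^2+I)\le800n$. With $\alpha=1/1600$,

$$
\mathbb E\|\alpha\varphi(Y)-X\|^2\le\operatorname{tr}\Gamma_X-\tfrac34\alpha n+800\alpha^2n=\operatorname{tr}\Gamma_X-\frac n{6400}.
$$

Now define

$$
f(y)=\alpha\big[a(\chi(y))+(1-\psi(y))\,b(y)\big].
$$

This map lies in $\mathcal N_r$ with $r=2J+2p\le4n/\ell$, and its decoder is continuous. Moreover $\|f-\alpha\varphi\|\le5\alpha\gamma$ everywhere. For small enough $\gamma$, the triangle inequality in $L^2$ gives

$$
\operatorname{tr}\Gamma_X-R(f,P)\ge n/7000\qquad\text{for all }P\in\mathcal P_{\rm ind}.
$$

On the other hand, every squared singular value of $C$ has the form $1/(1+4^{-i})<1$. Therefore

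$$
0<\operatorname{tr}\Gamma_X-R^*\le r\le\frac{4n}\ell\le\frac n{7000\,\kappa},
$$

which completes the proof. ∎
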